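# Deciding Parameterised Diffie–Hellman Secrecy for Linear, Well-Founded, Unguarded Protocols with Bounded Freshness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterised secrecy asks whether a protocol keeps a secret in systems of every size. Boureanu, Ramanujam and Swain study it under a per-role freshness bound and a well-typed intruder, and leave compound keys and equational theories open. We treat compound keys together with the full Diffie–Hellman algebra, in which group elements can be multiplied and exponents form a field. Hashing into exponents is not included.

Under the same two assumptions, we prove that **parameterised secrecy is decidable, with a computable cut-off**, for protocols that are *linear*, *well-founded* and *unguarded*. These are decidable conditions on the use of received values, and none can be omitted. They allow exponentiation oracles, composite group elements and disclosed combinations of exponents. For the same class, in the same symbolic model, secrecy is **undecidable for every fixed positive number of sessions**, and also under unbounded freshness. Of the four ways of bounding or not bounding sessions and freshness, only the parameterised one is decidable.

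## 1 Introduction

**Context and motivation: algebra as a source of infinity.** Secrecy in the Dolev–Yao model [2] becomes decidable when both the number of nonces and the size of messages are bounded [3]. Boureanu, Ramanujam and Swain [1] approach this through parameterised verification. Each role has arbitrarily many agents, their nonces come from a fixed pool, and substitutions are well-typed. They single out compound keys and equational theories as the main direction in which to extend their work.

For Diffie–Hellman groups, typing does not make the set of relevant messages finite. A server that raises its input to a secret power $a$ gives away $g^a,g^{a^2},g^{a^3},\dots$. These all have the same type, and they involve no nonce.

**Existing routes to decidability.** Most procedures omit multiplication in the group, and hence addition of exponents [4, 5]. This excludes ElGamal encryption and Schnorr identification, and it weakens the intruder. For the full algebra there is a decision procedure for protocols that transmit only simple elements $g^x$ [6], and a semi-decision procedure for a much wider class [7].

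**From finiteness to finite generation.** We compute everything that the intruder learns in all system sizes together. The scalars it learns form a field. For our class, the exponents of the group elements it learns form a finitely generated module. Its ring is generated by that field and by the exponents that honest agents will apply on demand. Termination then follows from Hilbert's basis theorem.

**Our model: the restrictions.** Besides bounded freshness and well-typed substitutions, we assume three conditions.

- **Linear.** The exponents that a role computes are affine in the values it has received. The intruder is not restricted in this way.
- **Well-founded.** Ciphertexts and hashes that contain received algebraic values do not depend on one another cyclically.
- **Unguarded.** Roughly, an agent that discloses a power of an intruder-chosen group element will do so for a generic element. Powers used only in keys, hashes and tests are unrestricted.

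| | Sessions bounded | Sessions unbounded |
|---|---|---|
| **Freshness unbounded** | Undecidable (Theorem 8.2) | Undecidable (Theorem 8.2) |
| **Freshness bounded** | Undecidable (Theorem 8.2) | **Decidable (Theorem 7.3)** |

*Figure 1. Well-typed symbolic secrecy for linear, well-founded, unguarded Diffie–Hellman protocols.*

**Contribution.** We prove all four entries of Figure 1. In the decidable case, the verdict and a computable cut-off are valid in characteristic zero and in every sufficiently large prime characteristic. The problem is EXPSPACE-hard, and the least cut-off can be doubly exponential (Proposition 8.3). Each of the three conditions is needed (Theorem 9.1). If roles have no disequality tests and use no nonces in scalar messages, a secure verdict also proves secrecy with unlimited fresh nonces (Proposition 9.2).

## 2 Related Work

### 2.1 Deciding Diffie–Hellman Security

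Without exponent addition, bounded-session insecurity is NP-complete [4], and certain Horn theories reduce to the free algebra [5].

The closest decidability result is due to Dougherty and Guttman [6]. It allows fresh nonces and more goals than secrecy, so it is incomparable with ours, but it excludes transmitted composite elements and hence exponentiation oracles. Giampietro, Sasse and Basin [7] lift that restriction without guaranteeing termination. Christian et al. [8] develop compositional proofs. To our knowledge, ours is the first decision procedure for unboundedly many sessions that covers both the full algebra and such oracles.

We borrow several ideas:

- Exponents are modelled as rational functions in [6, 9].
- The clause representation is standard [3, 15].
- Well-foundedness adapts the acyclicity conditions of [13, 14].
- Pereira and Quisquater [10] view honest exponentiations as services.
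- Gröbner bases decide deducibility from a fixed set of messages in [11].
- Hilbert's theorem gives termination of program analyses in [17].

Delaune [12] used Hilbert's tenth problem to prove bounded-session undecidability for abelian groups with a homomorphism. Our reduction goes through minimum rank, whose connection with polynomial equations is known [18].

### 2.2 Parameterised Verification

We take the question and the allocation of nonces from [1], but use none of its theorems. In concurrency theory, leaving the number of processes open is already known to make some verification problems easier [16].

Sections 3 and 4 give the model, and Section 5 gives two examples. Section 6 replaces runs by finitely many linear rules. Section 7 proves decidability, Section 8 treats fixed sizes, and Section 9 examines the assumptions.

## 3 Preliminaries

### 3.1 Terms and Dolev–Yao Deduction

Fix a *ground field* $\mathbb K$, which is $\mathbb Q$ unless stated otherwise. Atoms are either *names* or *scalar atoms*. Let $L$ be the field of rational functions over $\mathbb K$ in the scalar atoms. Messages are
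$$t::=\text{name}\mid \mathsf{sc}(e)\mid [e]\mid\langle t,t\rangle\mid\{t\}_t\mid\mathsf{hash}(t)\qquad(e\in L).$$
Here $\mathsf{sc}(e)$ is the scalar $e$, and $[e]$ is the group element $g^e$. Both are called *leaves*. Encryptions and hashes are called *cryptographic* terms.

Any message can be a key. An involution $\mathsf{inv}$ on names pairs public and private keys, and $\mathsf{inv}(t)=t$ for all other messages. A signature is an encryption under a private key.

The intruder's *analysis* rules are projection and the decryption of $\{t\}_\kappa$ with $\mathsf{inv}(\kappa)$. Its *synthesis* rules are:

- pairing, encryption and hashing;
- forming $[0]$ and $\mathsf{sc}(\lambda)$ for $\lambda\in\mathbb K$;
- the field operations on scalars;
- forming $[e+e']$ from $[e]$ and $[e']$;
- forming $[ce]$ from $\mathsf{sc}(c)$ and $[e]$.

### 3.2 Facts from Algebra

**(A1)** Every subextension of a finitely generated field extension is finitely generated, so increasing chains of subextensions stabilise. Increasing chains of submodules also stabilise in a finitely generated module over a finitely generated commutative algebra over a field.

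**(A2)** Let a submodule of $\mathbb E[Z]^\nu$ be given by generators, where $\mathbb E$ is a field and $Z$ is a finite set of variables. One can compute the syzygies of the generators and express any member in terms of them. One can also compute generators of the intersection with $\mathbb E[Z']^\nu$ for any $Z'\subseteq Z$, including $Z'=\emptyset$. These algorithms use only field operations and zero tests in $\mathbb E$ [22, Chapter 3].

**(A3)** A vector space over a field with more than $j$ elements is not a union of $j$ proper subspaces.

## 4 Protocol Model & Parameterised Secrecy

**Patterns.** A *pattern* is built like a message. It may contain name variables, and its leaves have the forms
$$\mathsf{sc}\Big(e_0+\sum_j e_jz_j\Big),\qquad \Big[e_0+\sum_j e_jz_j+\sum_i e'_iu_i\Big].$$
The $z_j$ are *scalar variables* and the $u_i$ are *group variables*. The coefficients are quotients of integer polynomials in the scalar atoms. For example, an agent that receives $U=[u]$ and replies with $g^bU^a$ sends $[b+au]$.

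**Roles.** A *role* is a finite sequence of inputs $?t$, sends $!t$, and tests $\varphi=0$ or $\varphi\ne0$, where $\varphi$ is an affine expression as in a group leaf. The affine form of leaves and tests is what we call **linearity**.

The first action that contains a variable must be an input in which it occurs *bare*: as a name, as $\mathsf{sc}(z)$, or as $[u]$. Substitutions are *well-typed*: they send name variables to names and the other variables to elements of $L$. A variable of compound type is represented by a pattern of that type with new variables.

**Protocols and freshness.** A protocol has finitely many roles and long-term atoms, including a name $\mathsf{sec}$. The intruder's initial knowledge is a finite set of variable-free patterns over the long-term atoms, including $[1]$.

A role $X$ may also mention its own *nonces*, which are scalar atoms or self-inverse names. Given a freshness bound $k_X\ge1$, the $i$-th agent of $X$ uses copy number $1+((i-1)\bmod k_X)$ of these nonces, as in [1]. We write $k_X=\infty$ when agent $i$ uses copy $i$.

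**Runs.** The system $S_k(n)$ has $n_X$ agents of each role $X$. A run chooses a substitution for each agent and interleaves prefixes of their roles. Every test must hold, and every input must be derivable from the initial knowledge and the messages sent earlier. The run *leaks* if $\mathsf{sec}$ is derivable at its end. Secrecy of a session key $t$ is expressed by appending $?t\ \,!\mathsf{sec}$ to a role.

**Definition 4.1 (Parameterised secrecy).** Given a protocol and finite bounds $k$, the *parameterised secrecy problem* asks whether $S_k(n)$ has a leaky run for some $n$.

## 5 Two Examples

### 5.1 Example 1: Collapsing Nonces Can Lose an Attack

Let $a,b$ be long-term secrets. One role has a scalar nonce $r$ and sends $\mathsf{sc}(r)$ and $\mathsf{sc}(a+rb)$. Another role is $?\mathsf{sc}(a)\ \,!\mathsf{sec}$.

With freshness bound $1$, the known scalars lie in $\mathbb Q(r,a+rb)$. This field does not contain $a$, so the protocol is secure. With bound $2$, the intruder divides by $r_1-r_2$ and recovers $b$, then $a$. Identifying nonces, which is the basic operation of [1], therefore need not preserve attacks here.

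### 5.2 Example 2: Knowledge That Never Stops Growing

Take the single role $?[u]\ \,![au]$, and let $[b]$ be public. Over all sizes, the intruder learns exactly the group elements with exponents in $\mathbb Q[a]+\mathbb Q[a]\,b$. No single size yields all of them.

Publishing $\{\mathsf{sec}\}_{\mathsf{hash}([b/a])}$ is thus safe. Publishing $\{\mathsf{sec}\}_{\mathsf{hash}([a^db])}$ is not, and the attack needs $d$ agents. A cut-off cannot depend on the freshness bounds alone.

## 6 From Runs to Services

In this section and the next, $k$ is finite, so there are finitely many atoms. Let $D$ be the set of messages derivable in some run of some $S_k(n)$.

### 6.1 Clauses

A *script* is a role with a chosen copy of its nonces and chosen values for its name variables. We regard the initial knowledge as one more script, consisting of sends. There are finitely many scripts.

An occurrence of a subterm is a *payload* if the path to it passes only through pair components and plaintexts. It is *in the clear* if the path passes only through pair components.

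For each send in a script, and each payload occurrence in it that is not a pair, form a *clause* $C$:

- its *conclusion* $t_C$ is that subterm;
- its *tests* are the earlier tests of the script;
- its *hypotheses* are the earlier inputs, together with $\mathsf{inv}(\kappa)$ for each key $\kappa$ under which the occurrence lies.

An *instance* of $C$ is given by a substitution that satisfies its tests. Every variable of $C$ occurs bare in a hypothesis.

**Lemma 6.1.** $D$ is the least set of messages closed under synthesis and instances of clauses.

*Proof.* Call this least set $D'$.

Two runs can be executed one after the other: shift the agent indices of the second by large multiples of the $k_X$. Hence every finite subset of $D$ is derivable in one run, and $D$ is closed under synthesis. If the hypotheses of a clause instance lie in $D$, make them derivable in one run and let an unused agent execute the script. The intruder extracts the conclusion by analysis. Thus $D'\subseteq D$.

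Next, $D'$ is closed under analysis. A pair enters $D'$ only by pairing. An encryption $\{t\}_\kappa$ enters either by synthesis, in which case $t\in D'$, or as the conclusion of a clause instance. In the latter case, suppose $\mathsf{inv}(\kappa)\in D'$. The clauses for the maximal non-pair components of the plaintext then apply with the same substitution, and pairing gives $t\in D'$.

Finally, $D'$ contains the initial knowledge and, by induction along a run, every message sent. Indeed, the sender's earlier inputs lie in $D'$ and its tests hold, so the clauses give all the maximal non-pair components of its message. Thus $D\subseteq D'$. ∎

A pattern is *open* if it contains a variable, and *ground* otherwise. Its *skeleton* is obtained by erasing the contents of its leaves, keeping their sorts.

**Definition 6.2 (Well-founded).** The protocol is *well-founded* if skeletons can be given positive integer ranks with the following property. Whenever a clause has an open cryptographic conclusion, every open cryptographic subterm of its hypotheses has smaller rank than that conclusion.

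This is acyclicity of a finite graph. Cycles through ground terms or through disclosed leaves are allowed. We assume well-foundedness for the rest of Sections 6 and 7.

### 6.2 Knowledge States

Let $\mathcal G$ be the finite set of all names and all ground cryptographic subterms of scripts. A *state* is a triple $(F,V,Q)$, where $F$ is a field with $\mathbb K\subseteq F\subseteq L$, $V$ is an $F$-subspace of $L$, and $Q\subseteq\mathcal G$. States are ordered by inclusion. We want to compute the state
$$F^*=\{e:\mathsf{sc}(e)\in D\},\qquad V^*=\{e:[e]\in D\},\qquad Q^*=\mathcal G\cap D.$$

For each leaf, name or subterm of a script $t$, we define a formula $\Phi_t$ about a state and the variables of $t$. We use three abbreviations.

- $\Psi_C$ is the conjunction of the tests of $C$ and the formulas $\Phi_h$ for its hypotheses $h$.
- $\mathrm{Build}_t$ is the conjunction of $\Phi_s$ over the immediate subterms $s$ of a cryptographic term $t$. For a name it is false.
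- $\mathrm{Get}_{t,C}$ is $\exists\vec y\,(t=t_C\wedge\Psi_C)$, where $\vec y$ is a new copy of the variables of $C$.

We write $t=t'$ only for terms with the same skeleton, and it stands for the equations between corresponding leaves. Disjunctions below range only over terms of matching skeleton. Put
$$\Phi_{\mathsf{sc}(\varphi)}=(\varphi\in F),\qquad\Phi_{[\varphi]}=(\varphi\in V),\qquad\Phi_{\langle s,t\rangle}=\Phi_s\wedge\Phi_t,$$
and $\Phi_q=(q\in Q)$ for $q\in\mathcal G$. For open cryptographic $t$, put
$$\Phi_t=\mathrm{Build}_t\ \vee\bigvee_{q\in\mathcal G}(t=q\wedge q\in Q)\ \vee\bigvee_{C:\ t_C\text{ open}}\mathrm{Get}_{t,C}.$$

The recursion terminates. Measure a term first by the largest rank of its open cryptographic subterms, taking $0$ if there are none, and then by its size. Each recursive call lowers this measure.

A state is *closed* if it satisfies the following *rules* for all values of the variables:
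$$\Psi_C\Rightarrow\Phi_{t_C}\quad(t_C\text{ a leaf}),\qquad\qquad \mathrm{Build}_q\vee\bigvee_C\mathrm{Get}_{q,C}\Rightarrow q\in Q\quad(q\in\mathcal G).$$

**Proposition 6.3.** $(F^*,V^*,Q^*)$ is the least closed state.

*Proof.* In this state, each of $\Phi_t$, $\mathrm{Build}_t$ and $\mathrm{Get}_{t,C}$, if true at $\sigma$, implies $t\sigma\in D$. This follows from Lemma 6.1 by induction along the recursion. So the state is closed.

Now fix any closed state. We show that $t\sigma\in D$ implies that $\Phi_t$ holds at $\sigma$, by induction on the height of a derivation as in Lemma 6.1.

- If $t$ is a pair, the last step is pairing and the induction hypothesis applies.
- If $t$ is a leaf, the last step is either algebraic or a clause instance. In the first case, use that $F$ is a field and $V$ an $F$-space. In the second, the induction hypothesis gives $\Psi_C$, and the first rule applies.
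- If $t\in\mathcal G$, the induction hypothesis gives $\mathrm{Build}_t$ or some $\mathrm{Get}_{t,C}$, and the second rule applies.
- If $t$ is open and cryptographic, a final synthesis step gives $\mathrm{Build}_t$, and a clause with open conclusion gives $\mathrm{Get}_{t,C}$. A clause with ground conclusion $q$ gives $t\sigma=q$, and $q\in Q$ by the previous case.

Taking $t$ to be a ground leaf or a member of $\mathcal G$ proves minimality. ∎

### 6.3 Services

Put the left side of each rule in disjunctive normal form, moving the quantifiers outside. Each disjunct, together with the right side of its rule, is a *service* $\rho$. It consists of:

- affine equations and disequations;
- *scalar requests* $c_1,\dots,c_r\in F$ and *group requests* $v_1,\dots,v_m\in V$, where the $c_j,v_i$ are affine expressions;
- a set $Q_\rho\subseteq\mathcal G$ of required terms;
- a *result*, which is a member of $\mathcal G$, a scalar leaf or a group leaf.

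We discard services whose equations have no solution in $L$.

**Lemma 6.4.** Modulo the equations of a service, every variable is an affine function of the requests. Every scalar variable is an affine function of the scalar requests alone.

*Proof.* We show the same for the leaves of $t$ and the quantified variables in each disjunct of $\Phi_t$, by induction along the recursion. A leaf is a request, is ground, is equated with a ground leaf, or is equated with a leaf of the same sort in some $t_C$. The variables of $C$ occur bare in its hypotheses, to which the induction hypothesis applies. Scalar leaves contain only scalar variables. This completes the induction. The variables of the clause at the root of a rule likewise occur bare in its hypotheses. ∎

We can therefore use the requests as coordinates. As the variables range over the solutions of the equations, the vectors $(1,c_1,\dots,c_r;v_1,\dots,v_m)$ form an affine space. Let $W\subseteq L^{r+1}\times L^m$ be its $L$-span, with first coordinate $c_0$. The affine space is the part of $W$ where $c_0=1$.

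The disequations become linear forms on $W$. Let $N$ consist of these forms and $c_0$. A leaf result becomes a linear form $\ell$, which for a scalar result involves only $c_0,\dots,c_r$. For a state $(F,V,Q)$, define the $F$-space
$$\Sigma=W\cap(F^{r+1}\times V^m).$$
The service is *enabled* if $Q_\rho\subseteq Q$ and no form in $N$ vanishes identically on $\Sigma$. An enabled service stays enabled in larger states.

**Lemma 6.5.** Suppose $|\mathbb K|>|N|$ for every service. A state is closed if and only if every enabled service satisfies $q\in Q$, $\ell(\Sigma)\subseteq F$ or $\ell(\Sigma)\subseteq V$, according as its result is $q\in\mathcal G$, a scalar leaf or a group leaf.

*Proof.* Consider a service with $Q_\rho\subseteq Q$. Call a point of $\Sigma$ *admissible* if no form in $N$ vanishes on it. The assignments that satisfy the disjunct give exactly the admissible points with $c_0=1$. Every admissible point is an $F$-multiple of one of these.

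By (A3), an admissible point $w$ exists exactly when the service is enabled. In that case, for any $w'\in\Sigma$, the point $w'+\lambda w$ is admissible for all but at most $|N|$ values $\lambda\in\mathbb K$. So the admissible points with $c_0=1$ span $\Sigma$ over $F$, and the claim follows by linearity. ∎

### 6.4 Unguarded Protocols

For a service with a group result, put
$$W^0=\{v\in L^m:(0;v)\in W\},\qquad M_\rho=\{\ell(0;w):w\in W^0\cap\mathbb K^m\}.$$
We call the elements of the finite-dimensional $\mathbb K$-space $M_\rho$ *multipliers*. Lemma 7.1 will show that the intruder can have them applied to any group element it knows.

**Definition 6.6 (Unguarded).** A well-founded protocol is *unguarded* if, for each service with a group result, there are $p_1,\dots,p_m\in\mathbb K+M_\rho$ such that $\ell(0;v)=\sum_i p_iv_i$ for all $v\in W^0$.

In that case $\ell-\sum_ip_iv_i$ vanishes on the points of $W$ with $c=0$. Hence there are constants $e_{\rho,j}\in L$ such that
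$$\ell(c;v)=\sum_{j=0}^r e_{\rho,j}\,c_j+\sum_{i=1}^m p_iv_i\qquad\text{on }W.\tag{1}$$

Computing $M_\rho$ and checking the definition are linear problems over $\mathbb K$, after clearing denominators and comparing coefficients. So membership in our class is decidable, given the protocol and $k$.

For example, $?[u]\ \,![au]$ is unguarded. The role $?\langle[u],[bu]\rangle\ \,![au]$ is not, since it applies $a$ only to elements whose $b$-th power is supplied too.

**Proposition 6.7 (A syntactic criterion).** A well-founded protocol is unguarded if, whenever a group variable $u$ occurs in a payload leaf of a send, one of the following holds:

- **(a)** its coefficient is an integer, and $[u]$ is a payload of an earlier input;
- **(b)** the leaf is in the clear, $[u]$ is in the clear in an earlier input, and $u$ has no other occurrence in earlier inputs or earlier equality tests.

*Proof.* Call an expression *plain* if, modulo the equations, it is a $\mathbb K$-linear combination of group requests plus an affine function of scalar requests.

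In each disjunct of $\Phi_t$, every payload group leaf of $t$ is plain. We prove this by induction along the recursion. The only case that is not immediate is $\mathrm{Get}_{t,C}$. There the leaf is equated with a payload leaf of a send that lies under an encryption. Its group variables therefore satisfy (a), and they are plain by induction. Its scalar variables are covered by Lemma 6.4.

Now consider a group result. Its constant term, its scalar variables and its variables of kind (a) together give a plain expression. If it has a variable $u$ of kind (b), the clause has no key hypotheses. So $u$ occurs in the disjunct only in disequations and as a single request $v_i=u$. The $i$-th unit vector then lies in $W^0$, and the coefficient of $u$ lies in $M_\rho$. ∎

For instance, the responder of a tagged Station-to-Station protocol begins
$$?[u];\quad u\neq0;\quad !\big\langle[y],\ \{\{\mathsf{tag}_2,[y],[u]\}_{sk_B}\}_{\mathsf{hash}([yu])}\big\rangle .$$
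This protocol satisfies (a). It is well-founded: give the session key rank $1$, and each ciphertext the number of its message. The criterion also covers Schnorr identification, blind exponentiation servers, ElGamal encryption under a fixed key or a key received in the clear, and every protocol without algebraic variables.

## 7 Parameterised Secrecy for Unguarded Protocols is Decidable

### 7.1 Accelerating the Oracles

Applying services one at a time need not terminate, as Example 2 shows. The next lemma accounts for all iterations of an oracle at once.

**Lemma 7.1.** If a service $\rho$ with a group result is enabled in $(F^*,V^*,Q^*)$, then $pV^*\subseteq V^*$ for every $p\in M_\rho$.

*Proof.* Write $p=\ell(0;w)$ with $w\in W^0\cap\mathbb K^m$. For $e\in V^*$, the point $(0;ew)$ lies in $\Sigma$. By Proposition 6.3 and Lemma 6.5, $pe=\ell(0;ew)\in V^*$. ∎

### 7.2 Solving the Requests

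We represent $F$ and $V$ by finite sets $\mathbf f,\mathbf p,\mathbf b\subseteq L$, through
$$F=\mathbb K(\mathbf f),\qquad A=F[\mathbf p],\qquad V=\sum_{b\in\mathbf b}Ab.$$

**Lemma 7.2.** From $\mathbf f,\mathbf p,\mathbf b$ and $W$, one can compute finite sets $\Gamma\subseteq\Sigma$ and $\Gamma^0\subseteq\Sigma\cap(\{0\}\times V^m)$ with
$$\Sigma=\operatorname{span}_F\Gamma+\operatorname{span}_A\Gamma^0 .$$
Consequently, enabledness, membership in $F$ and membership in $V$ are decidable.

*Proof.* Write $W$ as the kernel of a matrix, and substitute $v_i=\sum_b a_{ib}b$ with unknowns $a_{ib}\in A$. This gives a system $\sum_{j=1}^\nu h_j\alpha_j=0$ with given vectors $\alpha_j\in L^s$. Its first $r+1$ unknowns range over $F$, and the others range over $A$.

*Step 1: all relations.* Introduce variables $Y$ for $\mathbf f$ and $Z$ for $\mathbf p$. We compute generators of the $F[Z]$-module
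$$R=\Big\{h\in F[Z]^\nu:\sum_jh_j(\mathbf p)\,\alpha_j=0\Big\}.$$

Let $x$ be the list of scalar atoms. Choose a common denominator $\delta\in\mathbb K[x]$ for $\mathbf f$, $\mathbf p$ and the entries of the $\alpha_j$. Write all of these as polynomials in $x$ and a variable $T$ standing for $1/\delta$. In $P=\mathbb K[x,T,Y,Z]$, the ideal
$$J=(T\delta-1,\ Y-\mathbf f,\ Z-\mathbf p)$$
is the kernel of the evaluation map $P\to L$.

A syzygy computation gives the module $\{h\in P^\nu:\sum_jh_j\alpha_j\in JP^s\}$. Intersect it with $\mathbb K[Y,Z]^\nu$, using (A2), and substitute $\mathbf f$ for $Y$ in the generators. The resulting vectors generate $R$, because every element of $R$ has coefficients in $\mathbb K[\mathbf f]$ after multiplication by a nonzero element of $F$.

*Step 2: relations with constant scalar part.* We can apply (A2) over $F$, doing its arithmetic inside $L$. Let $\pi$ be the projection onto the first $r+1$ coordinates. Compute an $F$-basis of $\pi(R)\cap F^{r+1}$ and lift it to $R$. Also compute generators of $R\cap\ker\pi$ by syzygies. Then
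$$R\cap\big(F^{r+1}\times F[Z]^{\nu-r-1}\big)=\operatorname{span}_F(\text{lifts})+(R\cap\ker\pi).$$
Evaluating at $Z=\mathbf p$ and forming the $v_i$ maps the left side onto $\Sigma$. Let $\Gamma$ and $\Gamma^0$ be the images of the lifts and of the kernel generators.

A form vanishes on $\Sigma$ exactly when it vanishes on $\Gamma\cup\Gamma^0$, which decides enabledness. To test $e\in F$ or $e\in V$, take $W=L\cdot(1,e)$, with the second coordinate of the appropriate sort, and test whether $\Sigma\ne0$. ∎

### 7.3 The Algorithm and the Cut-off

**Algorithm 1 (Saturation).**

1. Construct the services, and fix a basis of each $M_\rho$. Start with $\mathbf f,\mathbf p,\mathbf b,Q$ empty.
2. Perform a *round*. Compute $\Gamma$ and $\Gamma^0$ for every service in the current state. Then, for each service enabled in that state:
   - for a result $q\in\mathcal G$, add $q$ to $Q$;
   - for a scalar result, add $\ell(\Gamma)\setminus F$ to $\mathbf f$;
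   - for a group result, add $\ell(\Gamma\cup\Gamma^0)\setminus V$ to $\mathbf b$, and add the basis of $M_\rho$ to $\mathbf p$.
3. Repeat until a round adds nothing new. Answer *insecure* if $\mathsf{sec}\in Q$, and *secure* otherwise.

**Theorem 7.3 (Decidability and cut-off).** Consider linear, well-founded, unguarded protocols with finite freshness bounds $k$ and well-typed substitutions.

1. Algorithm 1 terminates and computes $(F^*,V^*,Q^*)$. In particular, parameterised secrecy is decidable.
2. One can compute a number $p_0$ and a size $n^*$ with the following property. Over every ground field of characteristic $0$ or greater than $p_0$, the verdict is the same as over $\mathbb Q$, and some $S_k(n)$ leaks if and only if $S_k(n^*)$ leaks.

*Proof.* *Correctness.* The algorithm maintains
$$(F,V,Q)\subseteq(F^*,V^*,Q^*)\qquad\text{and}\qquad AV^*\subseteq V^*.$$
Indeed, a service enabled in the current state is enabled in $(F^*,V^*,Q^*)$. Lemma 6.5 then covers its results, and Lemma 7.1 covers its multipliers.

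Suppose a round adds nothing. For an enabled service with a scalar result, $\ell$ vanishes on $\Gamma^0$, so $\ell(\Sigma)=\operatorname{span}_F\ell(\Gamma)\subseteq F$. For a group result, $\ell(\Sigma)\subseteq\operatorname{span}_A\ell(\Gamma\cup\Gamma^0)\subseteq V$. The state is therefore closed, and by Proposition 6.3 it equals $(F^*,V^*,Q^*)$.

*Termination.* Suppose the algorithm runs forever. The sets $Q$ and $\mathbf p$ and the set of enabled services increase within fixed finite sets. The fields $F$ stabilise by (A1). So from some round on, all of these are constant, and so is $A$.

Let $V_1$ be the value of $V$ at that round, and put
$$\overline V=V_1+\sum_{\rho,j}A\,e_{\rho,j},$$
where $\rho$ ranges over the enabled services with a group result. This is a finitely generated $A$-module.

For each such service, the coefficients $p_i$ in (1) lie in $A$, and the coordinates $c_j$ of points of $\Sigma$ lie in $F\subseteq A$. Thus $V\subseteq\overline V$ implies $\ell(\Sigma)\subseteq\overline V$. All later values of $V$ are therefore $A$-submodules of $\overline V$. Each later round strictly enlarges $V$, contradicting (A1).

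*Other ground fields.* The whole computation over $\mathbb Q$, including the construction of services, performs finitely many field operations and zero tests on rational numbers. Let $p_0$ exceed every $|N|$, and the absolute values of all numerators and denominators encountered. Over a field of characteristic $0$ or greater than $p_0$, every zero test has the same outcome. The algorithm follows the same path and gives the same answer. The correctness argument applies over that field, since it needs only $|\mathbb K|>|N|$.

*Cut-off.* If the answer is *secure*, any $n^*$ will do. Otherwise, enumerate runs over $\mathbb Q$, together with derivations, until a leaky one is found, and let $n^*$ be its size. Checking this run also takes finitely many field operations and zero tests. After increasing $p_0$, it is a leaky run over all the fields in question. ∎

Taking $\mathbb K=\mathbb Q(\theta_1,\theta_2,\dots)$ shows that an unlimited supply of intruder-generated scalars does not change the verdict. Taking $\mathbb K=\mathbb F_p$ with $p>p_0$ covers symbolic attacks whose length and coefficients depend on $p$.

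## 8 Fixed Sizes & Complexity

### 8.1 Small Systems are Undecidable

Let $E$ be a system of affine equations, with coefficients in $\mathbb Z[\theta]$, in the entries of a matrix $(z_{ij})_{0\le i,j\le m}$. Let $\operatorname{mr}(E)$ be the least rank of a solution over $\mathbb K(\theta)$, or $\infty$ if there is none.

The protocol $P_E$ has long-term scalar atoms $\theta,b_0,\dots,b_m$. The intruder initially knows $\mathsf{sc}(\theta),[1],[b_0],\dots,[b_m]$. There is one role, with one scalar nonce $a$:
$$?[u];\quad ![au];\quad ?\langle\mathsf{sc}(z_{ij})\rangle_{i,j};\quad\text{tests }E;\quad ?\Big\langle\Big[a\sum_jz_{ij}b_j\Big]\Big\rangle_i;\quad !\mathsf{sec}.$$
This protocol is linear. It is well-founded because it has no cryptographic terms, and unguarded by Proposition 6.7(b).

**Lemma 8.1.** Let $n\ge1$ and $d=\lceil n/k\rceil$, with $d=1$ if $k=\infty$. For $P_E$, the system $S_k(n)$ leaks if and only if $\operatorname{mr}(E)\le d$.

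*Proof.* No scalar is sent, so the known scalars always form $F=\mathbb K(\theta)$. Put $U=F+\sum_jFb_j$, and call the exponents sent in the second action *answers*. Every known exponent lies in the $F$-span of $U$ and the earlier answers. By induction, it is a polynomial in the copies of $a$.

Suppose an agent with copy $a'$ sends $\mathsf{sec}$. Set all other copies to zero. This $F$-linear map fixes $U$ and the exponents $a'\sum_jz_{ij}b_j$, and it kills all but at most $d$ answers. Those exponents therefore span a space of dimension at most $d$ modulo $U$. The elements $a'b_j$ are independent over $F$ modulo $U$, so $(z_{ij})$ has rank at most $d$.

Conversely, take a solution whose row space is spanned by $d$ vectors $w$. Exactly $d$ agents use the first copy of $a$. Send them the elements $[\sum_jw_jb_j]$, one each. Their answers span the required exponents, so one of them can be run to completion. ∎

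We use the following published result. No algorithm decides whether a system of polynomial equations with coefficients in $\mathbb Z[\theta]$ has a solution in $\mathbb K(\theta)$, when $\mathbb K=\mathbb Q$ (Denef [19]) or $\mathbb K=\mathbb F_p$ with $p$ odd (Pheidas [20]).

**Theorem 8.2.** Let $\mathbb K$ be $\mathbb Q$, or $\mathbb F_p$ with $p$ odd. For linear, well-founded, unguarded protocols with one role and well-typed substitutions, the following problems are undecidable:

1. whether $S_k(n)$ leaks, for any fixed $n\ge1$ and any fixed $k$, finite or infinite;
2. whether $S_\infty(n)$ leaks for some $n$.

*Proof.* Using auxiliary unknowns, bring a polynomial system to degree at most two in $y_1,\dots,y_m$. With $y_0=1$, each equation is linear in the products $y_iy_j$. Form $E$ by replacing $y_iy_j$ with $z_{ij}$ and adding the equations $z_{00}=1$ and $z_{i0}=z_{0i}$.

A matrix with $z_{00}=1$ has rank one exactly when $z_{ij}=z_{i0}z_{0j}$ for all $i,j$. So the polynomial system is solvable if and only if $\operatorname{mr}(E)\le1$. Lemma 8.1 now gives (2). For (1), enlarge the matrix block-diagonally by an identity matrix of order $d-1$, using further affine equations. ∎

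Thus a cut-off is computable for our class, but the least leaky size is not. With few agents the intruder must choose its oracle queries well, which is a nonlinear problem. With arbitrarily many it can make every query it needs, and only a linear problem remains.

### 8.2 Complexity

Mayr and Meyer [21] proved that deciding $f\in(f_1,\dots,f_s)$ in $\mathbb Q[x_1,\dots,x_d]$ is EXPSPACE-hard. They also gave positive instances, of size polynomial in $r$, in which every representation $f=\sum_i h_if_i$ has some $h_i$ of degree at least $2^{2^r}$.

**Proposition 8.3.** For the class of Theorem 7.3, even without nonces, parameterised secrecy is EXPSPACE-hard. There are insecure protocols of size polynomial in $r$ whose attacks all need at least $2^{2^r}$ agents.

*Proof.* Take secret atoms $x_j$, a role $?[u]\ \,![x_ju]$ for each $j$, and the role
$$?\langle[u_1],\dots,[u_s]\rangle;\quad \sum_if_iu_i-f=0;\quad !\mathsf{sec}.$$
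Proposition 6.7 applies. Here $V^*=\mathbb Q[x_1,\dots,x_d]$, so the protocol leaks exactly when $f$ is in the ideal. Each agent raises the largest known degree by at most one. ∎

## 9 Scope and Limitations

**The three conditions.** Each of them is needed.

**Theorem 9.1.** Over $\mathbb Q$, parameterised secrecy is undecidable for each of the following classes of well-typed protocols without nonces:

1. protocols with no cryptographic terms or group variables, if polynomial tests are allowed;
2. linear protocols that satisfy condition (a) of Proposition 6.7 but need not be well-founded;
3. linear, well-founded protocols that need not be unguarded.

*Proof.* (1) Publish $\mathsf{sc}(\theta)$. One role receives scalars, tests a polynomial system and sends $\mathsf{sec}$. Apply [19].

(2) Represent a configuration of a two-counter machine by $\{q,[u],[v]\}_\kappa$, where $\kappa$ is a secret symmetric key, and publish the initial configuration. Each transition becomes a role that receives a configuration, performs the required zero or nonzero test, and sends the successor. A last role sends $\mathsf{sec}$ on receiving a halting configuration. The intruder can neither open nor forge these ciphertexts, so it obtains exactly the reachable configurations.

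(3) Take a cellular automaton with local rule $\phi$, started on a blank row with one symbol $\iota$ at the origin. It is undecidable whether a given symbol $\omega$ ever appears, since such automata simulate Turing machines.

Write $\alpha(i,j)$ for the fact that cell $i$ holds $\alpha$ at time $j$, and add two auxiliary symbols $\triangleleft,\triangleright$. All facts are generated from $\iota(0,0)$, $\triangleleft(-1,0)$ and $\triangleright(1,0)$ by these rules:

- $\triangleright(i,j)$ gives $\triangleright(i+1,j)$ and $\mathrm{blank}(i,j)$, and symmetrically for $\triangleleft$;
- $\alpha(i-1,j)$, $\beta(i,j)$ and $\gamma(i+1,j)$ give $\phi(\alpha,\beta,\gamma)(i,j+1)$.

Take secret scalar atoms $x,y$, and $a_\alpha,b_\alpha$ for each symbol $\alpha$. Write $\mathsf c_\alpha(e)=\langle[a_\alpha e],[b_\alpha e]\rangle$. Encode $\alpha(i,j)$ by $\mathsf c_\alpha(x^iy^j)$, and publish the three initial facts. With $e=u/a_\beta$, the second rule becomes the role
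$$?\mathsf c_\beta(e);\quad ?\mathsf c_\alpha(e/x);\quad ?\mathsf c_\gamma(ex);\quad !\mathsf c_{\phi(\alpha,\beta,\gamma)}(ey).$$
The other rules are translated in the same way. Add the role $?\mathsf c_\omega(u/a_\omega);\ u\ne0;\ !\mathsf{sec}$. The protocol is linear and has no cryptographic terms. The code of every fact is derivable, so the protocol leaks if $\omega$ appears.

Conversely, the only known scalars are rationals. Let $V^\dagger$ be the $\mathbb Q$-span of $1$ and of the monomials $a_\alpha x^iy^j$ and $b_\alpha x^iy^j$ for all facts $\alpha(i,j)$.

Suppose $a_\alpha e$ and $b_\alpha e$ lie in $V^\dagger$. Then $e$ is a Laurent polynomial, and for each of its monomials $\mu$, both $a_\alpha\mu$ and $b_\alpha\mu$ are spanning monomials. The second has no negative power of $a_\alpha$, so the first contains $a_\alpha$. Hence $\mu=x^iy^j$ for some fact $\alpha(i,j)$.

Applying this to each input shows that every role keeps the known exponents inside $V^\dagger$. The last role needs $e\neq0$, so it completes only if $\omega$ appears. ∎

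**When the collapse survives.** Example 1 rules out a general collapse of nonces. The collapse is valid when nonces stay out of scalar messages and all tests are equalities.

**Proposition 9.2.** Suppose a linear protocol has no disequality test, and no scalar leaf of a role mentions a nonce. If $S_k(n)$ leaks for some $k$, finite or infinite, then $S_{\mathbf 1}(n)$ leaks.

*Proof.* Let $L_0$ be the field generated by the long-term scalar atoms. A *block* consists of the $i$-th copies of the scalar nonces of one role. Let $B\subseteq L$ be the ring of fractions whose denominator is a product of nonzero polynomials over $L_0$, each involving only one block.

Replacing every copy by the first copy keeps these denominators nonzero. It therefore defines a ring homomorphism $h:B\to L$ that fixes $L_0$. Let $h$ act in the same way on names.

Along any run, all derivable messages have their scalar leaves in $L_0$ and their group leaves in $B$. Deduction preserves this property. So do sends, since variables occur bare in inputs, each agent's coefficients lie in $B$, and the coefficients of its scalar leaves lie in $L_0$.

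On such messages, $h$ maps deduction steps to deduction steps, because division takes place only in $L_0$. It also preserves true equality tests and fixes $\mathsf{sec}$. The image of a leaky run is thus a leaky run of $S_{\mathbf 1}(n)$. ∎

For these protocols, a *secure* answer from Algorithm 1 at $k=\mathbf 1$ proves well-typed secrecy with unboundedly many sessions and fresh nonces. An *insecure* answer may rely on nonce reuse.

**Primitives and the symbolic model.** We do not treat pairings, or hashing into exponents as in MQV and Schnorr signatures. Scalar atoms remain indeterminates in every characteristic, and the intruder cannot extract roots. Theorem 8.2 is a statement about this symbolic model, and we make no claim of computational soundness. We also give no complexity upper bound for Algorithm 1.

## 10 Conclusions

Under bounded freshness and well-typed substitutions, parameterised secrecy is decidable for linear, well-founded, unguarded protocols with compound keys and the full Diffie–Hellman algebra. The intruder's knowledge over all system sizes is finitely generated, and its generators can be computed. For the same class, secrecy at a fixed size is undecidable, so the result could not have been obtained by deciding small instances one at a time.

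The exact complexity remains open. So do hashed exponents, and deciding secrecy for all freshness bounds at once outside the scope of Proposition 9.2.
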